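# When Can the Conditional Mean Be Inferred?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional mean of a stationary real-valued time series can be estimated along stopping times if it is an almost surely continuous function of the past. We allow arbitrary measurable dependence on the past, and assume only that the conditional distribution of the next observation lies in a given family $K$. For regular families we find a necessary and sufficient condition for pointwise consistent estimation, and the exact minimax error. Both are expressed through the ways in which members of $K$ are mixtures of other members. In particular, the conditional mean can be inferred in every stationary autoregression with known noise law. An unknown, varying noise level can be tolerated if the noise is bounded, but not if it is Gaussian.

*Keywords:* nonparametric estimation, stationary processes, stopping times, mixtures.

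## Introduction and Statement of Results

An observer sees $X_0,X_1,\dots$ from a stationary time series of unknown law and wants to estimate $E(X_{n+1}|X_0,\dots,X_n)$ with an error that tends to zero almost surely. The question goes back to Cover (1975). It has a negative answer if an estimate is required at every $n$; see Bailey (1976), Ryabko (1988) and Györfi, Morvai and Yakowitz (1998). Morvai (2003) showed that for binary series the answer is positive along suitable stopping times.

For real-valued series, Morvai and Weiss (2004, 2005) obtained consistency along stopping times when $E(X_1|\dots,X_{-1},X_0)$ is almost surely continuous. In the 2005 paper they also showed that their estimator can fail without this assumption. Further properties of such estimators are studied in Morvai and Weiss (2021).

We ask what can be inferred, by any method, when there is no continuity at all. Typical examples are
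$$X_{n+1}=f(\dots,X_{n-1},X_n)+\sigma(\dots,X_{n-1},X_n)\,\xi_{n+1},\tag{1}$$
where $\xi_{n+1}$ is independent of the past and $f,\sigma$ are merely measurable. We will see that the answer depends on the convex geometry of the possible conditional distributions.

Two related results are known for independent pairs with a binary response. Barber (2020), following Vovk, Gammerman and Shafer (2005), showed that distribution-free confidence intervals for the regression function cannot in general shrink. Johnson et al. (2024) showed that this obstacle disappears when every covariate comes with two independent responses. In our problem the data have arbitrary stationary dependence, and the observer may choose when to estimate. This choice changes the answer.

We work with two-sided processes with values in $\mathbb R^d$, so that covariates are allowed. Write $X_m^n=(X_m,\dots,X_n)$ and $\mu(g)=\int g\,d\mu$, and let $T$ be the left shift. Let $\kappa_n=\kappa_0\circ T^n$ be the conditional law of $X_{n+1}$ given $X_{-\infty}^n$. Probability laws carry the weak topology, with a fixed compatible metric.

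Fix a nonempty closed set $K$ of laws on $\mathbb R^d$ and a continuous function $\phi:K\to\mathbb R$, for instance the mean. A *$K$-process* is a stationary ergodic process with $\kappa_0\in K$ almost surely. The quantity to be estimated is
$$\theta_n=\phi(\kappa_n).$$
A *scheme* consists of stopping times $\lambda_1<\lambda_2<\dots$ for the observations $X_0,X_1,\dots$, almost surely finite for every $K$-process, and Borel estimates $m_k=m_k(X_0^{\lambda_k})$. It is *consistent* if $m_k-\theta_{\lambda_k}\to0$ almost surely for every $K$-process. It is *fair* if $T^{\lambda_k}X$ has the law of $X$ for every $k$ and every $K$-process. A fair scheme cannot confine itself to easy situations. The stopping times of Morvai and Weiss (2005) are fair.

Let $F\subseteq K$ be closed and $\nu\in F$. A *decomposition* of $\nu$ over $F$ is a probability $\pi$ on $F$ with $\nu=\int\mu\,\pi(d\mu)$. Let $J_F(\nu)$ be the smallest closed interval $J$ such that $\pi(\phi\in J)=1$ for all these decompositions, and put
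$$r_F(\nu)=\tfrac12\,\text{length of }J_F(\nu)\in[0,\infty].$$
The interval contains $\phi(\nu)$ and increases with $F$.

**Definition.** A *peeling* of $K$ is a family $\mathcal H$ of closed subsets of $K$ that contains $K$ and $\emptyset$, is closed under intersections, and is well ordered by reverse inclusion. Let $\mathcal H[S]$ be the smallest member containing the set or point $S$. The *width* of $\mathcal H$ is
$$\sup_{\nu\in K}r_{\mathcal H[\nu]}(\nu).$$

Thus a peeling removes relatively open layers one after another, possibly transfinitely. Each law is compared only with the laws still present when it is removed. For nonempty $H\in\mathcal H$, let $H^+$ be the next smaller member. A peeling is countable, since to each such $H$ we can assign a basic open set that meets $H$ and misses $H^+$.

**Definition.** The closed family $K$ is *regular* if its members have no atoms and weak convergence within $K$ implies convergence in total variation.

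Regularity is needed only for the negative results.

We now describe the scheme. It uses peelings $\mathcal H_1\subseteq\mathcal H_2\subseteq\dots$ of finite widths $w_1,w_2,\dots$ and positive numbers $\epsilon_k,\eta_k$ with $\epsilon_k\to0$.

Let $[x]^j$ be the half-open dyadic cube of side $2^{-j}$ containing $x$, and quantize blocks term by term. The recurrence times of Morvai and Weiss (2005) are $\tau_0=0$ and
$$\tau_j=\tau_{j-1}+\min\{t>0:[X_t^{\tau_{j-1}+t}]^j=[X_0^{\tau_{j-1}}]^j\}.$$
Let $Y_j$ be the center of $[X_{\tau_j+1}]^{j+1}$, and let $\hat\mu_n$ be the empirical law of $Y_0,\dots,Y_{n-1}$. It is known at time $\tau_n\ge n$. *Run $s$* is this construction applied to $X_s,X_{s+1},\dots$. Its $n$th step is completed at time $s+\tau_n\circ T^s$.

Fix bounded Lipschitz functions $f_1,f_2,\dots$ that determine weak convergence. Let $g_1,g_2,\dots$ list the rational linear combinations of $1,f_1,f_2,\dots$. Write $\|g\|_L$ for $\sup|g|$ plus the Lipschitz constant of $g$ in the maximum norm. For a closed $F\subseteq K$ and an open interval $I$, call $g_l$ a *certificate* for $(F,I)$ if
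$$\mu(g_l)\ge 1_{\{\phi(\mu)\notin I\}}\qquad\text{for all }\mu\in F.$$
So the observable $g_l(X_{n+1})$ dominates, in conditional mean, the unobservable indicator of $\theta_n\notin I$. The pair $(F,I)$ is *$\delta$-certified at step $n$* if $\sum_{i\ge n}2ie^{-\sqrt i/8}\le\delta$ and it has a certificate $g_l$, $l\le n$, with
$$\hat\mu_n(g_l)+2\|g_l\|_L\,n^{-1/4}\le\delta .$$

A *task of order $k$* consists of a run $s\in\{0,\dots,k\}$, a nonempty $H\in\mathcal H_k$, and nonempty open intervals $I_1\supseteq\dots\supseteq I_k$ with rational endpoints, where $I_j$ has length at most $2w_j+\epsilon_j$. Make one list of the tasks of all orders, in which each task appears infinitely often. If the $u$th entry has order $k$ and $I_1\subseteq[-c_u,c_u]$, choose $\delta_u>0$ with
$$k(1+c_u)\sqrt{2\delta_u}\le2^{-u}\min(1,\epsilon_k,\eta_k).\tag{2}$$
Let $t_u$ be the time at which its run first completes a step $n\ge u$ at which all pairs $(\mathcal H_j[H],I_j)$, $j\le k$, are $\delta_u$-certified. Then $u\le t_u\le\infty$. The entry is *accepted* if $t_u<\infty$ and, at that time, the latest empirical law of each of the runs $0,\dots,k$ exists and is within distance $1/k$ of $H$.

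Set $\lambda_0=0$. Let $\lambda_k$ be the least $t_u>\lambda_{k-1}$ among accepted entries of order $k$, taking the least $u$ in case of a tie. Let $m_k$ be the midpoint of the interval $I_k$ of this entry.

In the *fair version* of the scheme, $\mathcal H_j=\{K,\emptyset\}$ for all $j$, only run $0$ is used, and every entry with $t_u<\infty$ is accepted.

For $a\ge0$ we consider the error bound
$$|m_k-\theta_{\lambda_k}|\le a+\epsilon_k\qquad\text{for all large }k.\tag{3}$$

**Theorem.** *Let $0\le a<\infty$, and let $\epsilon_k,\eta_k$ be arbitrary positive numbers with $\epsilon_k\to0$.*

**(i)** *A consistent scheme exists if $K$ has peelings $\mathcal H_1\subseteq\mathcal H_2\subseteq\dots$ whose widths tend to zero. For regular $K$ this condition is also necessary.*

**(ii)** *The family $K$ has a peeling of width at most $a$ if and only if every nonempty $S\subseteq K$ contains a $\nu$ with $r_{\overline S}(\nu)\le a$. In that case some scheme satisfies (3) almost surely for every $K$-process. If $K$ is regular and has no such peeling, then every scheme violates (3) almost surely for some Markov $K$-process. Hence, for regular $K$,*
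$$\inf_{\text{schemes}}\ \sup_{K\text{-processes}}\ \operatorname{ess\,sup}\ \limsup_{k\to\infty}|m_k-\theta_{\lambda_k}|
=\sup_{\emptyset\ne S\subseteq K}\ \inf_{\nu\in S}r_{\overline S}(\nu).\tag{4}$$

**(iii)** *If $r_K(\nu)\le a$ for all $\nu\in K$, there is a fair scheme that, for every $K$-process, satisfies (3) almost surely and*
$$P(|m_k-\theta_{\lambda_k}|>a+\epsilon_k)\le\eta_k\qquad\text{for every }k.\tag{5}$$
*If $K$ is regular and $r_K(\nu)>a$ for some $\nu$, then every fair scheme violates (3) with probability at least $1/2$ for some Markov $K$-process.*

**(iv)** *Let $d=1$, let the second moment be finite and continuous on $K$, and let $\phi$ be the mean. Apart from (5), all these assertions hold also when only processes with $EX_0^2<\infty$ are admitted and $\theta_n$ is replaced by $E(X_{n+1}|X_0^n)$.*

**Remarks.**

*1. Known noise.* In (1), let $\sigma=1$ and let the law of $\xi$ be known. Take for $K$ its translates, and for $\phi$ the translation parameter. If the translate by $y$ is a mixture of translates, the characteristic function of the mixing law equals $e^{ity}$ near zero, so the mixing law is a point mass. Thus $r_K=0$. Every measurable $f$ can be inferred by one fair scheme, with prescribed accuracy and confidence at each $\lambda_k$. The case $\xi=0$ covers all deterministic stationary ergodic series.

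*2. Known variance function.* Suppose that $\phi(\mu)$ is the mean of the first coordinate and that the second moment of this coordinate is $V(\phi(\mu))$, with $V$ strictly convex. Jensen's inequality gives $r_K=0$. This covers Poisson counts whose intensity is any measurable function of past counts and real covariates. It also covers $[0,1]$-valued series of which only the constant conditional variance is known.

*3. Unknown noise level.* Let both $f$ and $\sigma\ge0$ in (1) be unknown. Suppose that $\xi$ has a known, nondegenerate, centered and bounded law, whose support has endpoints $b_-<0<b_+$. Let $K$ consist of the laws of $y+s\xi$ with $y\in\mathbb R$ and $s\ge0$, and let $\phi=y$. Let $\mathcal H_j$ consist of $\emptyset$ and the sets $\{s\ge i2^{-j}\}$, $i\ge0$.

In a decomposition of $(y,s)$ over $\mathcal H_j[(y,s)]$, almost every component $(y',s')$ is carried by $[y+sb_-,y+sb_+]$ and has $s'\ge s-2^{-j}$. Therefore $2^{-j}b_-\le y'-y\le2^{-j}b_+$. The widths tend to zero, and the conditional mean can be inferred.

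For Gaussian noise take $K=\{N(y,s^2):y\in\mathbb R,\ 1\le s\le1+\epsilon\}$ with $\epsilon>0$. Each law with $s>1$ is a Gaussian mixture of the laws $N(y',1)$. So $r_K=\infty$ on a dense subset of $K$, and (4) is infinite. An arbitrarily small uncertainty about the noise level changes the minimax error from zero to infinity.

*4. Two components.* Let $K$ consist of the mixtures of the uniform laws on $[0,\epsilon]$ and $[1-\epsilon,1]$, $0<\epsilon<1/2$, with weight in a closed set $V\subseteq[0,1]$. Let $\phi$ be the mean. If $S\subseteq V$ has a smallest or a largest element, then $r_{\overline S}$ vanishes there. Otherwise $r_{\overline S}=(1-\epsilon)\operatorname{diam}(S)/2$ throughout $S$. So a consistent scheme exists exactly when $V$ contains no subset ordered like the integers.

For $V=\{0,1/2,1\}$ there is a consistent scheme, but no fair one. Taking $V=[0,1]$ and letting $\epsilon\to0$ shows that, over all $[0,1]$-valued ergodic series, no scheme guarantees a smaller limiting error than the constant estimate $1/2$.

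*5. The three criteria differ.* We show that consistency at a prescribed rate, consistency, and zero minimax error are distinct. Let $\mu_1,\mu_2,\dots$ have densities and disjoint compact supports, only finitely many of which meet any bounded set. Let their successive means differ by $\Delta_i>0$, and let $\phi$ be the mean. Block $i$ consists of $\mu_i$ and the laws $\mu_{i,n}=(1-1/n)\mu_i+\mu_{i+1}/n$, $n\ge2$. The union $K$ of the blocks is regular.

Block $i$ can be removed in the order $\mu_{i,2},\mu_{i,3},\dots,\mu_i$. This costs width at most $\Delta_i/2$, and width zero if block $i+1$ is already gone. If $\liminf\Delta_i=0$, we can work downwards from each of infinitely many indices with small $\Delta_i$, so (4) is zero. If $\Delta_i\to0$, we obtain nested peelings as in (i) by removing all blocks beyond $j$ at once and then the blocks $j,\dots,1$.

On the other hand, $\mathcal H[\mu_{i,n}]\supseteq\mathcal H[\mu_i]$ for large $n$ in any peeling. So width less than $\Delta_i/2$ forces $\mathcal H[\mu_i]\subsetneq\mathcal H[\mu_{i+1}]$. Well ordering excludes width zero, so no prescribed rate is possible. For nested peelings with $w_j\to0$, it follows that $\mathcal H_j[\mu_i]$ is nondecreasing in $i$, hence eventually constant. This gives $\limsup\Delta_i\le2w_j$ for all $j$. Thus a consistent scheme exists only if $\Delta_i\to0$.

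*6. Scope.* We give no bound on the growth of $\lambda_k$. Regularity cannot simply be omitted from the converses, because binary series can be handled by Morvai (2003).

## Proofs

Step 1 restates the martingale argument of Morvai and Weiss (2005). Step 3 is the usual duality argument for moment problems. In Step 8, hiding a mixture in a nonatomic variable is the idea used by Barber (2020), and removing randomization by Lyapunov's theorem follows Dvoretzky, Wald and Wolfowitz (1951). Peelings are a variant of the Cantor–Bendixson derivation. The recursion in Step 10 was suggested by determinacy arguments such as that of Davis (1964). Apart from textbook facts, everything we use is proved below.

**Proof of the Theorem.**

**Step 1.** *Let $\mathcal F_j$ be generated by the word $[X_0^{\tau_j}]^j$. For integrable $Z$, the sequence $M_j(Z)=E(Z\circ T^{\tau_j}|\mathcal F_j)$ is a martingale with mean $EZ$.*

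The fields $\mathcal F_j$ increase. Suppose inductively that $\tau_{j-1}$ is almost surely finite. Up to a null set, each event of $\mathcal F_{j-1}$ is a countable disjoint union of cylinders $C=\{[X_0^l]^j=w\}$ on which $\tau_{j-1}=l$. On $C$ we have $\tau_j=l+R_C$, where $R_C$ is the first return time to $C$. This time is almost surely finite, and the return map preserves the restriction of $P$ to $C$. Hence
$$E(Z\circ T^{\tau_j};C)=E(Z\circ T^l\circ T^{R_C};C)=E(Z\circ T^{\tau_{j-1}};C),$$
which proves the claim.

By optional stopping, for $Z\ge0$ and any $(\mathcal F_j)$-stopping time $N$,
$$E(Z\circ T^{\tau_N};N<\infty)=E(M_N(Z);N<\infty)\le EZ.\tag{6}$$
Equality holds if $Z$ is bounded and $N$ is almost surely finite. For such $N$, the process $T^{\tau_N}X$ has the law of $X$.

**Step 2.** *Outside an event of probability at most $2ne^{-\sqrt n/8}$,*
$$\Big|\hat\mu_n(g_l)-\frac1n\sum_{j<n}M_j(\kappa_0(g_l))\Big|\le2\|g_l\|_L\,n^{-1/4}\quad\text{for all }l\le n.\tag{7}$$
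*Moreover, $\hat\mu_n$ converges almost surely to a random law $\tilde\kappa$ distributed as $\kappa_0$.*

Let $g=g_l$. Since $\tau_j$ is a stopping time, $E(g(X_{\tau_j+1})|\mathcal F_j)=M_j(\kappa_0(g))$. So $E(g(Y_j)|\mathcal F_j)$ differs from $M_j(\kappa_0(g))$ by at most $\|g\|_L2^{-j-1}$. The variable $Y_j$ is $\mathcal F_{j+1}$-measurable, and the martingale differences $g(Y_j)-E(g(Y_j)|\mathcal F_j)$ are bounded by $2\|g\|_L$. By the Azuma–Hoeffding inequality, the average of the first $n$ exceeds $\|g\|_Ln^{-1/4}$ in absolute value with probability at most $2e^{-\sqrt n/8}$. A union bound gives (7).

Now take $Z=\kappa_0(f_i)$, and let $L_i$ be the almost sure limit of $M_j(Z)$. Put $Z_j=E(Z|[X_{-j}^0]^j)$. As $\tau_j\ge j$, the variable $Z_j\circ T^{\tau_j}$ is $\mathcal F_j$-measurable. By Step 1,
$$\|Z\circ T^{\tau_j}-M_j(Z)\|_2\le\|(Z-Z_j)\circ T^{\tau_j}\|_2=\|Z-Z_j\|_2\to0 .$$
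Thus the vectors $(\kappa_{\tau_j}(f_i))_i$ converge in probability to $(L_i)_i$. All of them have the law of $(\kappa_0(f_i))_i$, so the limit has this law too.

The continuous injection $\mu\mapsto(\mu(f_i))_i$ has a Borel image and a Borel inverse. Hence $L_i=\tilde\kappa(f_i)$ for a random law $\tilde\kappa$ distributed as $\kappa_0$. By (7) and the Borel–Cantelli lemma, almost surely $\hat\mu_n(f_i)\to\tilde\kappa(f_i)$ for all $i$.

**Step 3.** *Let $F\subseteq K$ be closed, $\nu\in F$, and let the open interval $I$ contain $J_F(\nu)$. For every $\delta>0$, the pair $(F,I)$ has a certificate $g_l$ with $\nu(g_l)<\delta$.*

For a probability $\pi$ on $F$ write $\bar\pi=\int\mu\,\pi(d\mu)$. We claim that for some $n$ and all $\pi$,
$$\max_{i\le n}|\bar\pi(f_i)-\nu(f_i)|\le1/n\quad\text{implies}\quad\pi(\phi\notin I)<\delta/4.\tag{8}$$
Otherwise there are $\pi_n$ with $\bar\pi_n\to\nu$ and $\pi_n(\phi\notin I)\ge\delta/4$.

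These $\pi_n$ are tight. Indeed, given $\eta>0$, choose compact sets $C_l$ with $\bar\pi_n(C_l^c)\le\eta4^{-l}$ for all $n$. By Markov's inequality, the compact set $\{\mu\in F:\mu(C_l^c)\le2^{-l}\text{ for all }l\ge1\}$ has $\pi_n$-measure at least $1-\eta$. A limit point of the $\pi_n$ is a decomposition of $\nu$ over $F$, and it gives mass at least $\delta/4$ to the closed set $\{\phi\notin I\}$. This contradicts $J_F(\nu)\subseteq I$ and proves (8).

Consider the convex hull in $\mathbb R^{n+1}$ of the points
$$\big((\mu(f_i)-\nu(f_i))_{i\le n},\ 1_{\{\phi(\mu)\notin I\}}\big),\qquad\mu\in F.$$
By (8), its closure misses $(0,\delta/2)$. So there are $z\in\mathbb R^n$ and $z_0\in\mathbb R$ with $z\cdot x+z_0y<z_0\delta/2$ for all $(x,y)$ in the hull. The point belonging to $\nu$ is the origin, so $z_0>0$. The function
$$g=\delta/2-\sum_{i\le n}(z_i/z_0)(f_i-\nu(f_i))$$
satisfies $\mu(g)\ge1_{\{\phi(\mu)\notin I\}}$ on $F$, and $\nu(g)=\delta/2$. Choose $g_l$ with $g\le g_l\le g+\delta/4$.

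**Step 4.** *Suppose that $\kappa_0\in F$ almost surely. Let $N$ be an $(\mathcal F_j)$-stopping time such that $(F,I)$ is $\delta$-certified at step $N$ whenever $N<\infty$. Then*
$$P(N<\infty,\ \theta_{\tau_N}\notin I)\le2\delta.\tag{9}$$

Put $M_j=M_j(1_{\{\theta_0\notin I\}})$ and $N'=\min\{j:M_j\le\delta\}$. Every certificate $g$ satisfies $M_j(\kappa_0(g))\ge M_j$. Outside an event of probability at most $\delta$, (7) holds at all steps late enough for $\delta$-certification. There, $N<\infty$ implies $N^{-1}\sum_{j<N}M_j\le\delta$, and so $N'<N$. By optional stopping,
$$P(N'<N<\infty,\ \theta_{\tau_N}\notin I)=E(M_N;N'<N<\infty)\le E(M_{N'};N'<\infty)\le\delta .$$
This gives (9). By stationarity, Steps 1, 2 and 4 apply to every run.

**Step 5.** *We construct the schemes asserted in (i), (ii) and (iii).*

Fix a $K$-process, and let $\Sigma\subseteq K$ be the support of the law of $\kappa_0$. The empirical laws of run $s$ converge to $\tilde\kappa^s=\tilde\kappa\circ T^s$. By Step 2 and ergodicity, the $\tilde\kappa^s$, $s\ge0$, almost surely form a dense subset of $\Sigma$.

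We first show that $\lambda_k$ is finite. Put $H=\mathcal H_k[\{\tilde\kappa^0,\dots,\tilde\kappa^k\}]$. Some $\nu=\tilde\kappa^s$ with $s\le k$ lies outside $H^+$, so $\mathcal H_k[\nu]=H$. For $j\le k$, the set $\mathcal H_j[\nu]$ belongs to $\mathcal H_k$ and therefore contains $H$. Thus $F_j=\mathcal H_j[H]$ equals $\mathcal H_j[\nu]$.

The intervals $J_{F_j}(\nu)$ decrease in $j$ and have length at most $2w_j$. So there is a task with this $s$ and $H$ and with $I_j\supseteq J_{F_j}(\nu)$ for all $j\le k$. By Steps 2 and 3, $t_u<\infty$ for every entry $u$ carrying this task. Since $t_u\ge u$ and $\tilde\kappa^0,\dots,\tilde\kappa^k\in H$, all but finitely many of these entries are accepted. By induction on $k$, all $\lambda_k$ are finite.

Next let $H_{(k)}$ be the set in the entry used at time $\lambda_k$. We claim that almost surely, for each fixed $j$,
$$\mathcal H_j[H_{(k)}]\supseteq\Sigma\qquad\text{for all large }k.\tag{10}$$
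Put $G=\mathcal H_j[\Sigma]$. The set $\Sigma\setminus G^+$ is nonempty and relatively open in $\Sigma$, so it contains some $\tilde\kappa^s$. At time $\lambda_k$, $k\ge s$, the latest empirical law of run $s$ is within $1/k$ of $H_{(k)}$, and these laws tend to $\tilde\kappa^s$. Since $G^+$ is closed, $H_{(k)}\not\subseteq G^+$ for large $k$. Hence $\mathcal H_j[H_{(k)}]\supseteq G$, which proves (10).

Call entry $u$, of order $k$, *false* if $t_u<\infty$ and $\theta_{t_u}\notin I_j$ for some $j\le k$ with $\mathcal H_j[H]\supseteq\Sigma$. By (9) and (2), this has probability at most $2k\delta_u\le2^{-u}$. Almost surely only finitely many entries are false. Different $k$ use different entries, so the entry used at $\lambda_k$ is not false for large $k$.

For (i), omit finitely many peelings so that all widths are finite. Fix $j$. By (10), for large $k$ both $\theta_{\lambda_k}$ and $m_k$ lie in the interval $I_j$ of the entry used. So $\limsup_k|m_k-\theta_{\lambda_k}|\le2w_j+\epsilon_j$. Now let $j\to\infty$.

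For (ii), let all $\mathcal H_j$ equal one peeling of width at most $a$. Then (10) says that $H_{(k)}\supseteq\Sigma$ for large $k$. So eventually $\theta_{\lambda_k}\in I_k$, and the error is at most $a+\epsilon_k/2$.

For (iii), use the fair version. The argument above, with $s=0$ and $H=K$, gives finiteness and (3). We have $\lambda_k=\tau_N$ for an $(\mathcal F_j)$-stopping time $N$, so the scheme is fair by Step 1. By (9) and (2), the probability in (5) is at most $\sum_u2^{-u}\eta_k=\eta_k$.

**Step 6.** *We prove the positive assertions of (iv).*

The mean is continuous on $K$, because second moments are bounded along convergent sequences. Put $e_n=E(X_{n+1}|X_0^n)=E(\theta_n|X_0^n)$. Consider an entry $u$ of order $k$ and an index $j\le k$ with $\mathcal H_j[H]\supseteq\Sigma$. By (6), $E(\theta_{t_u}^2;t_u<\infty)\le EX_0^2$. Since $t_u$ is a stopping time, the Jensen and Cauchy–Schwarz inequalities and (9) give
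$$E(\operatorname{dist}(e_{t_u},I_j);t_u<\infty)\le E(\operatorname{dist}(\theta_{t_u},I_j);t_u<\infty)\le(\|X_0\|_2+c_u)\sqrt{2\delta_u}.$$
By (2), the probability that $t_u<\infty$ and $\operatorname{dist}(e_{t_u},I_j)>\epsilon_k/2$ for some such $j$ is at most $2^{1-u}(1+\|X_0\|_2)$. This is summable in $u$. So the almost sure bounds of Step 5 hold for $e_{\lambda_k}$ with an additional error $\epsilon_k/2$, as required.

**Step 7.** *We reduce the construction of counterexamples to a density statement about Markov chains.*

In Steps 7 and 8, $K$ is regular. Fix a scheme, a number $a\ge0$, and nonnegative numbers $a_l\to a$.

For a signed measure $\zeta$ put $\|\zeta\|=\int v\,d|\zeta|$. Here $v=1$ for parts (i)–(iii), and $v(x)=1+x^2$ for part (iv). This norm induces the weak topology on $K$, by regularity and, in the second case, Scheffé's lemma. It makes $K$ a complete separable metric space. Let $\omega$ be a mixture, with positive weights, of a dense sequence in $K$. Then $\omega$ has no atoms and dominates every member of $K$.

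A *chain* is a pair $c=(p,Q)$, where $Q:\mathbb R^d\to K$ is Borel and $p$ is a probability with $\|p\|<\infty$ and $p=\int Q(x)\,p(dx)$. Note that $p\ll\omega$. A chain defines a stationary Markov law $P_c$, with $\kappa_n=Q(X_n)$. In the setting of (iv), this process has a finite second moment and $E(X_{n+1}|X_0^n)=\theta_n$. So the arguments below also prove the negative assertions of (iv).

Identify kernels that agree $\omega$-almost everywhere, and put
$$D(c,c')=\|p-p'\|+\int\min(2,\|Q-Q'\|)\,d\omega .$$
This metric is complete. Indeed, along a Cauchy sequence, $p_n\to p$ in norm and $Q_n\to Q$ in $\omega$-measure. Since $p\ll\omega$, we have $\int\min(2,\|Q_n-Q\|)\,dp\to0$, and invariance passes to the limit. The same convergence shows, by coupling one step at a time, that if $c_n\to c$ then the laws of $X_0^t$ converge in total variation for every $t$.

Put
$$b_k(c)=P_c\big(\text{for some }l\ge k,\ \lambda_l<\infty\text{ and }|m_l-\phi(Q(X_{\lambda_l}))|>a_l\big).$$
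This function is lower semicontinuous. To see it, first restrict the event to $\lambda_l\le t$. Pass to a subsequence along which $Q_n\to Q$ almost everywhere, and use convergence in total variation, the strictness of the inequality, and Fatou's lemma. Then take the supremum over $t$.

We obtain the following principle.

**(B)** *Let $\mathcal A$ be a nonempty set of chains and $\gamma>0$. Suppose that $\{c\in\mathcal A:b_k(c)>\gamma-1/k\}$ is dense in $\mathcal A$ for every $k$. Then, for some Markov $K$-process, $|m_l-\theta_{\lambda_l}|>a_l$ infinitely often with probability at least $\gamma$.*

Indeed, the sets $\{b_k>\gamma-1/k\}$ are open and dense in $\overline{\mathcal A}$. Baire's theorem gives a chain $(p,Q)$ in all of them, and for it the probability in question is at least $\gamma$. The law $p$ is a mixture of ergodic invariant laws of $Q$. Almost all of these have finite norm, and for a set of them of positive measure the probability is again at least $\gamma$.

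For closed $H\subseteq K$, let $\mathcal S(H)$ consist of the chains of the following form. There is a finite Borel partition $(A_i)$ of $\mathbb R^d$ with $Q=\nu_i\in H$ on $A_i$, and the stochastic matrix $(\nu_i(A_j))$ is irreducible. The invariant law is then unique: it is the mixture of the $\nu_i$ weighted by the stationary vector of the matrix. So these chains are $K$-processes. They include the independent process with any law in $H$.

The stationary vector of an irreducible matrix depends continuously on the matrix. Moving the $\nu_i$ slightly, we see that
$$\text{if }\overline S=H,\text{ the chains in }\mathcal S(H)\text{ with all }\nu_i\in S\text{ are dense in }\mathcal S(H).\tag{11}$$
For $c\in\mathcal S(H)$ and any $B\subseteq K$, put
$$\beta(c,B)=P_c(Q(X_{\lambda_l})\in B\text{ for infinitely many }l),\qquad R(H,a)=\{\nu\in H:r_H(\nu)>a\}.$$

**Step 8.** *For $c=(p,Q)\in\mathcal S(H)$, $k\ge1$ and $\eta>0$, there is $c'=(p',Q')\in\mathcal S(H)$ with*
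$$\|p-p'\|+2\omega(Q\ne Q')<\eta,\qquad b_k(c')>\beta(c,R(H,a))-\eta.\tag{12}$$

We introduce hidden random transitions, make their number finite, and then turn them into a function of the state.

If $\nu_i\in R(H,a)$, choose interior points $y_i<z_i$ of $J_H(\nu_i)$ with $z_i-y_i>2a$. Some decomposition of $\nu_i$ over $H$ charges $\{\phi<y_i\}$, and some decomposition charges $\{\phi>z_i\}$. Let $\pi_i$ be their average. For the other $i$, let $\pi_i$ be the point mass at $\nu_i$. Fix $0<\epsilon<\min(1,\eta/4)$.

Generate a process as follows. Start with $X_0\sim p$. When $X_n\in A_i$, let $\Theta_n=\nu_i$ with probability $1-\epsilon$, and otherwise draw $\Theta_n$ from $\pi_i$. Then draw $X_{n+1}$ from $\Theta_n$. Since $\bar\pi_i=\nu_i$, the sequence $X$ has law $P_c$.

For large $l$, any closed interval of length $2a_l$ misses $(-\infty,y_i)$ or $(z_i,\infty)$. So, on $\{Q(X_{\lambda_l})\in R(H,a)\}$, the event $|m_l-\phi(\Theta_{\lambda_l})|>a_l$ has conditional probability bounded below by a positive constant, given $X_0^{\lambda_l}$ and $\Theta_0^{\lambda_l-1}$. By Lévy's conditional Borel–Cantelli lemma, it occurs infinitely often with probability at least $\beta=\beta(c,R(H,a))$. Choose $t$ so that
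$$E=\{\text{for some }l\ge k,\ \lambda_l\le t\text{ and }|m_l-\phi(\Theta_{\lambda_l})|>a_l\}$$
has probability greater than $\beta-\eta/2$. This event is a Borel set of values of $(X_0^t,\Theta_0^t)$. For fixed $X_0^t$, it is open in $\Theta_0^t$.

Next let $\psi_h(\mu)$ be the first point nearest to $\mu$, in norm, among the first $h$ terms of a dense sequence in $H$. Since $\int\|\mu\|\,\pi_i(d\mu)=\|\nu_i\|<\infty$, dominated convergence gives
$$\max_i\int\|\psi_h(\mu)-\mu\|\,\pi_i(d\mu)\to0.\tag{13}$$
Modify the construction by applying $\psi_h$ to every draw from $\pi_i$. On $A_i$, the variable $\Theta_n$ now has a finitely supported law $q_i^h$, and $\bar q_i^h\to\nu_i$ in norm. The matrix $(\bar q_i^h(A_j))$ dominates $(1-\epsilon)(\nu_i(A_j))$, so it is irreducible. Start the modified process from its invariant law $p^h$, which tends to $p$ in norm.

Couple the two constructions, using the same draws before $\psi_h$ is applied and a maximal coupling for each new observation. By (13), their blocks $X_0^t$ agree with probability tending to one. When they agree, their $n$th hidden variables differ by at most $\|\psi_h(\Theta_n)-\Theta_n\|$. Since $E$ is open in the hidden variables, we can fix $h$ so that $E$ still has probability greater than $\beta-\eta/2$ and $\|p^h-p\|<\eta/2$. Write $q_i=q_i^h$ and $p'=p^h$.

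Finally, let $L\subseteq H$ be the finite set of atoms of the $q_i$, and put $\Lambda=\sum_{\mu\in L}\mu$. For $\vartheta\in L^{t+1}$, let $E_\vartheta$ be the section of $E$ at $\Theta_0^t=\vartheta$. There are a finite Borel partition $\mathcal C$ refining $(A_i)$ and sets $E'_\vartheta$, each a union of products of its cells, with
$$\sum_\vartheta\Lambda^{\otimes(t+1)}(E_\vartheta\,\triangle\,E'_\vartheta)<\eta/4.\tag{14}$$
By Lyapunov's convexity theorem, a set can be split in prescribed proportions simultaneously for finitely many finite nonatomic measures. So each cell $C\subseteq A_i$ of $\mathcal C$ splits into sets $C_\mu$, $\mu\in L$, with
$$\zeta(C_\mu)=q_i(\mu)\,\zeta(C)\qquad\text{for all }\zeta\in L\cup\{\omega\}.\tag{15}$$
This holds also for $\zeta=p'$, which is a mixture of members of $L$. Define $Q'=\mu$ on each $C_\mu$.

By (15), $\int Q'\,dp'=\sum_ip'(A_i)\bar q_i=p'$ and $\omega(Q'\ne Q)\le\epsilon$. This gives the first inequality of (12).

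The transition matrix of the values of $Q'$ has entries $\sum_j\mu(A_j)q_j(\mu')$. Every $\mu\in L$ leads to some $\nu_j$. If $\nu_i(A_j)>0$, then $\nu_i$ leads to every atom of $q_j$, including $\nu_j$. So the matrix is irreducible, and $c'=(p',Q')\in\mathcal S(H)$.

Compare the sequence $(\text{cell of }X_n,\ Q'(X_n))$ under $P_{c'}$ with the sequence $(\text{cell of }X_n,\ \Theta_n)$ in the modified construction. By (15), both are Markov chains with the same initial law. For both, the probability of passing from $(C,\mu)$ to $(C',\mu')$, where $C'\subseteq A_j$, is $\mu(C')q_j(\mu')$. So the event with sections $E'_\vartheta$ has the same probability in both.

In both processes the law of $X_0^t$ is at most $\Lambda^{\otimes(t+1)}$. By (14), their probabilities of $E$ differ by less than $\eta/2$, where under $P_{c'}$ we read $\Theta_n$ as $Q'(X_n)$. This gives the second inequality of (12).

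**Step 9.** *We finish the proofs of (ii) and (iii).*

The equivalence in (ii) holds for any closed $K$. Suppose that $\mathcal H$ has width at most $a$ and $S\ne\emptyset$. Put $H=\mathcal H[S]$ and choose $\nu\in S\setminus H^+$. Then $r_{\overline S}(\nu)\le r_H(\nu)\le a$.

Conversely, assume the condition on subsets. Put $G_0=K$ and $G_{\alpha+1}=\overline{R(G_\alpha,a)}$, and take intersections at limit ordinals. The sequence is eventually constant, say equal to $G$. The set $S=R(G,a)$ is dense in $G$, so $r_{\overline S}>a$ on $S$. Hence $S$ and $G$ are empty, and the $G_\alpha$ form a peeling of width at most $a$.

Now let $K$ be regular with no such peeling. Take a nonempty $S$ with $S\subseteq R(H,a)$, where $H=\overline S$, and put $a_l=a+\epsilon_l$. By (11), the chains with $\beta(c,R(H,a))=1$ are dense in $\mathcal S(H)$. By Step 8, principle (B) applies with $\mathcal A=\mathcal S(H)$ and $\gamma=1$. This is the negative assertion of (ii). Formula (4) follows by considering $a$ above and below its right side.

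For (iii), let the scheme be fair and $r_K(\nu)>a$. With the same $a_l$, put
$$\mathcal A=\{(p,Q)\in\mathcal S(K):p(Q=\nu)>1/2\}.$$
This set contains the independent process with law $\nu$. For $c\in\mathcal A$, fairness gives $P_c(Q(X_{\lambda_l})=\nu)=p(Q=\nu)$ for all $l$. Hence $\beta(c,R(K,a))>1/2$. Since $p\ll\omega$, the chain $c'$ in (12) belongs to $\mathcal A$ when $\eta$ is small. So (B) applies with $\gamma=1/2$.

It remains to prove the necessity in (i). By Remark 5, no single tolerance suffices for this, so we use a recursion over all tolerances.

For every $B\subseteq K$ and every ordinal $\alpha$, define a family $\mathcal T_\alpha(B)$ of closed subsets of $K$. Let $\mathcal T_0(B)$ consist of the closed sets contained in $B$. For $\alpha>0$, let $H\in\mathcal T_\alpha(B)$ if, for some $\delta>0$, the subsets of $H$ that belong to
$$\bigcup_{\alpha'<\alpha}\mathcal T_{\alpha'}\big(B\cup R(H,\delta)\big)$$
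have dense union in $H$. We call these subsets *witnesses*. Put $\mathcal T(B)=\bigcup_\alpha\mathcal T_\alpha(B)$.

By induction, $\mathcal T_\alpha(B)$ increases with $B$. It increases with $\alpha$, because a set can be its own witness. It is closed under finite unions: use the smaller of the two values of $\delta$, and note that $R(H,\delta)$ grows when $H$ grows or $\delta$ decreases. The definition also gives two closure properties.

**(T1)** If $H\in\mathcal T(B\cup R(H,\delta))$ for some $\delta>0$, then $H\in\mathcal T(B)$.

**(T2)** The closure of any union of members of $\mathcal T(B)$ belongs to $\mathcal T(B)$.

By (T2), every closed $F\subseteq K$ has a largest subset $W(F,B)$ belonging to $\mathcal T(B)$. It contains $F\cap B$, since points of $B$ belong to $\mathcal T_0(B)$.

**Step 10.** *If $K$ is regular and a consistent scheme exists, then $W(K,\emptyset)=\emptyset$.*

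Fix a consistent scheme. We prove by induction on $\alpha$, for all $B$, that if $H\in\mathcal T_\alpha(B)$ and $0<\gamma<1$, then
$$\{c\in\mathcal S(H):\beta(c,B)>\gamma\}\text{ is dense in }\mathcal S(H).\tag{16}$$
For $\alpha=0$ we have $\beta(c,B)=1$ throughout $\mathcal S(H)$.

Let $\alpha>0$, take $\delta$ from the definition, and put $B'=B\cup R(H,\delta)$. By (11), every chain in $\mathcal S(H)$ is approximated by chains whose finitely many values lie in the union of the witnesses. Finite unions of witnesses are witnesses, so each approximating chain belongs to $\mathcal S(H')$ for a single witness $H'$. By the induction hypothesis, the chains with $\beta(c,B')>(1+\gamma)/2$ are therefore dense in $\mathcal S(H)$.

Suppose that (16) fails. Then $\beta(c,B)\le\gamma$ on a nonempty relatively open set $\mathcal A\subseteq\mathcal S(H)$. Since
$$\beta(c,B')\le\beta(c,B)+\beta(c,R(H,\delta)),$$
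the chains with $\beta(c,R(H,\delta))>(1-\gamma)/2$ are dense in $\mathcal A$. Apply Step 8 and (B) with $a=a_l=\delta$. We obtain a $K$-process for which, with positive probability, the error exceeds $\delta$ infinitely often. This contradicts consistency and proves (16).

Now $\beta(c,\emptyset)=0$, and $\mathcal S(H)$ is nonempty whenever $H$ is. So (16) shows that $\mathcal T(\emptyset)$ contains only the empty set.

**Step 11.** *If $W(K,\emptyset)=\emptyset$, there are peelings $\mathcal H_1\subseteq\mathcal H_2\subseteq\dots$ with $\mathcal H_j$ of width at most $1/j$.*

We construct them so that each nonempty $F\in\mathcal H_j$ comes with a set $B_F$, depending also on $j$, for which its successor in $\mathcal H_j$ is
$$F^+=W(F,B_F).\tag{17}$$
Start with $\mathcal H_0=\{K,\emptyset\}$ and $B_K=\emptyset$.

Given a nonempty $F\in\mathcal H_{j-1}$, put
$$G_0=F,\qquad G_{\alpha+1}=W\big(G_\alpha,\ B_F\cup R(G_\alpha,1/j)\big),$$
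and take intersections at limit ordinals. Since $F^+\in\mathcal T(B_F)$, all these sets contain $F^+$. They decrease strictly until they reach a set $G$ with $G\in\mathcal T(B_F\cup R(G,1/j))$. By (T1), $G\in\mathcal T(B_F)$, and by (17), $G=F^+$.

Insert the sets $G_\alpha$ between $F$ and $F^+$, for every $F$, and call the resulting family $\mathcal H_j$. It contains $\mathcal H_{j-1}$, and it is a well ordered sum of well ordered families. It is closed under intersections. Indeed, an intersection either reduces to one within a single inserted sequence, or equals an intersection of members of $\mathcal H_{j-1}$. Property (17) holds again, with $B_F\cup R(G_\alpha,1/j)$ attached to $G_\alpha\ne F^+$.

If $\nu\in G_\alpha\setminus G_{\alpha+1}$, then $r_{G_\alpha}(\nu)\le1/j$, because $G_{\alpha+1}\supseteq R(G_\alpha,1/j)$. So $\mathcal H_j$ has width at most $1/j$. Together with Step 10 this proves the necessity in (i), and with it the Theorem. $\square$
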